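# On Disintegrated Majority Vote Bounds: From a Trace Identity to a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Bastian et al. (2026) bound the risk of a single majority vote whose weights are drawn from a learned distribution. Their proofs invoke two general disintegrated PAC-Bayesian theorems and Maurer's exponential moment inequality. The usual proof of that inequality needs Stirling's formula, an integral comparison and a numerical check of small sample sizes. In this paper, we give a short proof that assumes none of these results. We identify Maurer's constant with the trace of a triangular linear map, and bound the square of this trace by a telescoping sum, for all sample sizes at once. Each of the four bounds of Bastian et al. then follows from one application of Markov's inequality. We recover the first exactly and the other three with smaller confidence terms.

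## 1 Introduction

PAC-Bayesian theory usually certifies the average risk of a randomized predictor. For ensembles, Zantedeschi et al. (2021) placed the randomness on the weights of a majority vote. Disintegrated bounds (Catoni, 2007; Blanchard and Fleuret, 2007) instead certify one draw from the learned distribution. Bastian et al. (2026) combined these two ideas. Their main result, Theorem 6, certifies one sampled majority vote with a density-ratio penalty. Their Theorem 7 is its Rényi counterpart, and their Theorems 8 and 9 extend both to voters learned by sample splitting.

These theorems are deduced from results of Rivasplata et al. (2020), Viallard et al. (2024) and Maurer (2004). Once those results are unfolded, most of the work lies in the inequality

$$
\xi_n\triangleq\sum_{k=0}^n\binom nk\Big(\frac kn\Big)^k\Big(1-\frac kn\Big)^{n-k}\le 2\sqrt n. \tag{1}
$$

This difficulty cannot be bypassed, because the main theorem implies (1) (see Appendix A).

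In this paper, we prove all four theorems from first principles. We observe that *(i)* $\xi_n$ is a trace, so that a change of basis and a telescoping sum give (1), and *(ii)* each theorem is a tail bound for a weighted sum of random variables whose exponentials have mean at most one. The proof uses no estimate of factorials, no check of small sample sizes and no union bound.

**Organization of the paper.** Section 2 fixes the notation and reviews the known proofs. Section 3 proves the moment inequality, and Section 4 derives the four bounds.

## 2 Basics on Disintegrated Majority Votes

### 2.1 Majority Votes and Their Risks

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, and let $S=\{(x_i,y_i)\}_{i=1}^n\sim\mathcal D^n$ with $n\ge1$. Given a finite voter set $\mathcal H$, each vector $\rho$ in a weight space $\mathcal W\subseteq\mathbb R^{|\mathcal H|}$ defines the vote

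$$
\mathrm{MV}_\rho(x)=\operatorname*{arg\,max}_{y\in\mathcal Y}\sum_{h\in\mathcal H}\rho_h\,\mathrm I[h(x)=y],
$$

with ties broken by a fixed rule. For a loss $\ell$ with values in $[0,1]$, its true and empirical risks are

$$
R_{\mathcal D}(\rho)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(\mathrm{MV}_\rho(x),y),\qquad
\widehat R_S(\rho)=\frac1n\sum_{i=1}^n\ell(\mathrm{MV}_\rho(x_i),y_i).
$$

A *hyper-prior* $P$ is a strictly positive probability density on $\mathcal W$, relative to a $\sigma$-finite reference measure. An algorithm $A$ returns a density $Q_S=A(S,P)$, the *hyper-posterior*. All maps are assumed measurable. For $\lambda>1$, we write

$$
\mathrm{kl}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p},\qquad
\mathrm D_\lambda(Q\|P)=\frac1{\lambda-1}\ln\mathbb E_{\rho\sim P}\Big[\Big(\frac{Q(\rho)}{P(\rho)}\Big)^\lambda\Big].
$$

We use the conventions $0^0=1$ and $0\ln(0/p)=0$ for $p\ge0$. Recall that $\mathrm{kl}$ is jointly convex.

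### 2.2 The Known Proofs

The results recalled here serve only for comparison and credit.

**The moment inequality.** Maurer (2004) reduces the exponential moment of $n\,\mathrm{kl}$ to $\xi_n$ by convexity. He then applies Stirling's formula with an explicit remainder and compares a Riemann sum with a Beta integral. This gives $\xi_n\le e^{1/(12n)}\sqrt{\pi n/2}+2$, hence (1) for $n\ge8$. The remaining cases are settled by computation (Germain et al., 2015, Lemma 19). One can also obtain (1) by summing the lower bound of Willems et al. (1995) on the Krichevsky–Trofimov probabilities, which rests on a monotonicity analysis of a two-parameter ratio.

**The sum $\xi_n$.** Identity (2) below is a classical Abel-type identity (Riordan, 1968). Younsi and Lacasse (2020) apply it to $\xi_n$, and their proof of a conjecture of Lacasse contains the telescoping sum (3). Agrawal (2020) proves a generalization of (2) by expanding in powers and using Stirling numbers. The eigenvalues of the Bernstein operator, from which we derive (2), are also classical (see Cooper and Waldron, 2000). The steps we have not seen elsewhere are the reading of $\xi_n$ as a trace and the squaring step that yields (1).

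**Disintegration.** The density-ratio bound comes from a change of measure (Catoni, 2007; Rivasplata et al., 2020; Hellström and Durisi, 2020), which we keep. The Rényi bound of Viallard et al. (2024) has a separate proof, with two applications of Markov's inequality, Hölder's inequality and a union bound. Bastian et al. (2026) add another union bound for sample splitting.

## 3 The Exponential Moment as a Trace

Let $b_k(q)=\binom nk q^k(1-q)^{n-k}$, so that $\xi_n=\sum_{k=0}^n b_k(k/n)$. The first step below is Maurer's reduction, phrased with coins. The other two replace his analytic estimates.

**Lemma 1** (Exponential moment inequality)**.** *For any $n\ge1$ and i.i.d. variables $X_1,\dots,X_n\in[0,1]$ with expectation $p$ and average $\overline X$, we have*

$$
\mathbb E\,e^{n\,\mathrm{kl}(\overline X\|p)}\le\xi_n\le2\sqrt n.
$$

*Proof.* **Rounding.** If $p\in\{0,1\}$, the expectation is $1=b_0(0)\le\xi_n$. Otherwise, given the $X_i$, toss $n$ independent coins with biases $X_1,\dots,X_n$, and let $K$ count the heads. Then $K$ is binomial with parameters $(n,p)$, and $\mathbb E[K/n\mid X_1,\dots,X_n]=\overline X$. The function $q\mapsto e^{n\,\mathrm{kl}(q\|p)}$ is convex and equals $b_k(k/n)/b_k(p)$ at $q=k/n$. By Jensen's inequality,

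$$
\mathbb E\,e^{n\,\mathrm{kl}(\overline X\|p)}\le\mathbb E\,e^{n\,\mathrm{kl}(K/n\|p)}=\sum_{k=0}^n b_k(p)\,\frac{b_k(k/n)}{b_k(p)}=\xi_n.
$$

**Trace.** On polynomials of degree at most $n$, consider the Bernstein operator

$$
Bf=\sum_{k=0}^n f(k/n)\,b_k.
$$

The $b_k$ form a basis, since $b_k$ vanishes to order exactly $k$ at $0$. In this basis, the diagonal entries of $B$ are $b_k(k/n)$, so $\operatorname{tr}B=\xi_n$.

Now take the basis $f_j(q)=\binom{nq}{j}$, $0\le j\le n$, where $f_j$ has leading term $n^jq^j/j!$. We have

$$
Bf_j(q)=\sum_{k=0}^n\binom kj b_k(q)=\binom nj q^j,
$$

because both sides are the expected number of all-heads subsets of size $j$ among $n$ independent coins of bias $q$. Thus $B$ is triangular in this basis, and comparing leading coefficients gives its diagonal entries $t_j$. Hence

$$
\xi_n=\sum_{j=0}^n t_j,\qquad t_j=\binom nj\frac{j!}{n^j}=\prod_{i=0}^{j-1}\Big(1-\frac in\Big)\in[0,1]. \tag{2}
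$$

**Squaring.** The product formula gives $j\,t_j=n(t_j-t_{j+1})$, with $t_0=1$ and $t_{n+1}=0$. Summing over $j$,

$$
\sum_{j=0}^n j\,t_j=n. \tag{3}
$$

Since each $t_i$ lies in $[0,1]$, we conclude that

$$
\xi_n^2=\sum_{j=0}^n t_j^2+2\sum_{j=0}^n t_j\sum_{i=0}^{j-1}t_i\ \le\ (n+1)+2\sum_{j=0}^n j\,t_j=3n+1\le4n.\qquad\blacksquare
$$

## 4 Disintegrated Bounds for Majority Votes

All four bounds follow from the weighted form of Markov's inequality below. It is standard, and appears as the transitivity of exponential stochastic inequalities (Mhammedi et al., 2019) and as the averaging of e-values (Vovk and Wang, 2021).

**Lemma 2** (Weighted Markov inequality)**.** *For any real random variables $Z_1,\dots,Z_m$, possibly dependent, with $\mathbb E\,e^{Z_i}\le1$, constants $c_i\ge0$ with sum $c>0$, and $\delta\in(0,1]$, we have*

$$
\mathbb P\Big[\sum_i c_iZ_i\le c\ln\frac1\delta\Big]\ge1-\delta.
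$$

*Proof.* By convexity, $\mathbb E\exp\big(\sum_i\frac{c_i}cZ_i\big)\le\sum_i\frac{c_i}c\,\mathbb E\,e^{Z_i}\le1$. Apply Markov's inequality at level $1/\delta$. $\blacksquare$

### 4.1 Data-Independent Voters and Priors

We first take $\mathcal H$, $\mathcal W$ and $P$ to be fixed before $S$ is drawn.

**Theorem 1** (Density-ratio bound; Theorem 6 of Bastian et al., 2026)**.** *For any $\mathcal D,\mathcal H,\mathcal W,P,\ell,A$ as in Section 2.1, and $\delta\in(0,1]$, we have*

$$
\mathop{\mathbb P}_{S\sim\mathcal D^n,\ \rho\sim Q_S}\left[\mathrm{kl}\big(\widehat R_S(\rho)\|R_{\mathcal D}(\rho)\big)\le\frac1n\left(\ln\frac{Q_S(\rho)}{P(\rho)}+\ln\frac{2\sqrt n}{\delta}\right)\right]\ge1-\delta.
$$

**Theorem 2** (Rényi bound)**.** *In the setting of Theorem 1, for any $\lambda>1$, we have*

$$
\mathop{\mathbb P}_{S\sim\mathcal D^n,\ \rho\sim Q_S}\left[\mathrm{kl}\big(\widehat R_S(\rho)\|R_{\mathcal D}(\rho)\big)\le\frac1n\left(\mathrm D_\lambda(Q_S\|P)+\ln(2\sqrt n)+\frac\lambda{\lambda-1}\ln\frac1\delta\right)\right]\ge1-\delta.
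$$

*Proof of Theorems 1 and 2.* Write $\Delta=\mathrm{kl}(\widehat R_S(\rho)\|R_{\mathcal D}(\rho))$, $L=\ln\frac{Q_S(\rho)}{P(\rho)}$ and $D=\mathrm D_\lambda(Q_S\|P)$. Set

$$
U=n\Delta-L-\ln(2\sqrt n),\qquad V=(\lambda-1)(L-D),
$$

with $V=0$ when $D=\infty$. Since $Q_S\,e^{-L}=P$ wherever $Q_S>0$, Tonelli's theorem and Lemma 1 give

$$
\mathbb E_S\,\mathbb E_{\rho\sim Q_S}\,e^{n\Delta-L}\le\mathbb E_{\rho\sim P}\,\mathbb E_S\,e^{n\Delta}\le2\sqrt n.
$$

Also, $\mathbb E_{\rho\sim Q_S}\,e^{(\lambda-1)L}=e^{(\lambda-1)D}$ by the definition of $D$. Therefore

$$
\mathbb E\,e^U\le1\qquad\text{and}\qquad\mathbb E\,e^V=1. \tag{4}
$$

The variables $L$, $U$ and $V$ are almost surely finite, and by construction

$$
n\Delta=L+\ln(2\sqrt n)+U\ \le\ D+\ln(2\sqrt n)+U+\frac V{\lambda-1}. \tag{5}
$$

Lemma 2 applied to $U$ gives Theorem 1. Applied to $(U,V)$ with weights $(1,\frac1{\lambda-1})$, whose sum is $\frac\lambda{\lambda-1}$, it gives Theorem 2. $\blacksquare$

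Theorem 2 implies Theorem 7 of Bastian et al. (2026), which has the larger confidence term $\frac{2\lambda-1}{\lambda-1}\ln\frac2\delta$. The factor $\frac\lambda{\lambda-1}$ already occurs in the bounds of Esposito et al. (2021), whose penalty depends on the joint law of the sample and the output rather than on the observed $S$.

### 4.2 Data-Dependent Voters and Priors

We now split $S$ into two blocks $S_1,S_2$ of fixed sizes $n_1,n_2\ge1$. For $i\in\{1,2\}$, the voters $\mathcal H_i$, the weight space $\mathcal W_i$ and the hyper-prior $P_i$ may depend on the other block $S_{3-i}$. We draw $\rho_i\sim Q_{S_i}=A_i(S_i,P_i)$. For a fixed $\tau\in[0,1]$, put $\tau_1=\tau$, $\tau_2=1-\tau$ and

$$
\overline\Delta=\mathrm{kl}\Big(\sum_{i=1}^2\tau_i\widehat R_{S_i}(\rho_i)\ \Big\|\ \sum_{i=1}^2\tau_iR_{\mathcal D}(\rho_i)\Big).
$$

Terms with $\tau_i=0$ are omitted from all sums.

**Theorem 3** (Data-dependent density-ratio bound)**.** *For any distribution $\mathcal D$, loss $\ell$ with values in $[0,1]$, construction as above, and $\delta\in(0,1]$, we have*

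$$
\mathop{\mathbb P}_{S,\rho_1,\rho_2}\left[\overline\Delta\le\sum_{i=1}^2\frac{\tau_i}{n_i}\left(\ln\frac{Q_{S_i}(\rho_i)}{P_i(\rho_i)}+\ln\frac{2\sqrt{n_i}}\delta\right)\right]\ge1-\delta.
$$

**Theorem 4** (Data-dependent Rényi bound)**.** *In the setting of Theorem 3, for any $\lambda>1$, we have*

$$
\mathop{\mathbb P}_{S,\rho_1,\rho_2}\left[\overline\Delta\le\sum_{i=1}^2\frac{\tau_i}{n_i}\left(\mathrm D_\lambda(Q_{S_i}\|P_i)+\ln(2\sqrt{n_i})+\frac\lambda{\lambda-1}\ln\frac1\delta\right)\right]\ge1-\delta.
$$

*Proof of Theorems 3 and 4.* Define $\Delta_i,U_i,V_i$ for block $i$ as in Section 4.1. Conditionally on $S_{3-i}$, the objects $\mathcal H_i,\mathcal W_i,P_i$ are fixed and $S_i\sim\mathcal D^{n_i}$. So (4) holds for $U_i$ and $V_i$ conditionally, and hence unconditionally. By joint convexity,

$$
\overline\Delta\le\sum_{i=1}^2\frac{\tau_i}{n_i}\,(n_i\Delta_i).
$$

Insert (5) for each $n_i\Delta_i$. Lemma 2, with weight $\tau_i/n_i$ on each $U_i$, gives Theorem 3. Including each $V_i$ with weight $\tau_i/(n_i(\lambda-1))$ gives Theorem 4. $\blacksquare$

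These results imply Theorems 8 and 9 of Bastian et al. (2026). The former has $4\sqrt{n_i}$ in place of $2\sqrt{n_i}$, and the latter has the confidence term $\frac{2\lambda-1}{\lambda-1}\ln\frac4\delta$. For the values $\lambda=1.5$ and $\delta=0.05$ used in their experiments, their two Rényi confidence terms are about $14.8$ and $17.5$. Both become about $9.0$.

## 5 Conclusion

We have proved the four disintegrated majority vote bounds using one trace computation, one telescoping sum, a change of measure, convexity and Markov's inequality. The argument uses only the boundedness of the loss, so it applies to any measurable family of predictors. Lemma 1 can also replace the Stirling-based step in other PAC-Bayesian proofs that rely on Maurer's inequality.

## Appendix A. Necessity of the Moment Inequality

This appendix is not needed for Theorems 1–4. It shows that Theorem 1 implies (1), using the posterior from the closing remark of Maurer (2004).

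**Proposition 1** (Optimal constant)**.** *For any $n\ge1$, the smallest $C>0$ that can replace $2\sqrt n$ in Theorem 1, for all settings and all $\delta\in(0,1]$, is $\xi_n$.*

*Proof.* By Lemma 1, the proof of Theorem 1 works with $\xi_n$ in place of $2\sqrt n$.

Conversely, let $x$ be uniform on $\{0,1\}^m$ and let $y=0$. Take the $0$-$1$ loss, the $m$ coordinate maps as voters, and the uniform hyper-prior on the set $\mathcal W=\{e_1,\dots,e_m\}$ of standard basis vectors. Every vote has true risk $\frac12$. The variables

$$
Y_j=\exp\big(n\,\mathrm{kl}(\widehat R_S(e_j)\|\tfrac12)\big)
$$

are i.i.d. with mean $\xi_n$, by the binomial computation in Lemma 1.

Choose $Q_S(e_j)=Y_j/\sum_iY_i$. Then $n\Delta-L=\ln\big(\frac1m\sum_jY_j\big)$ for every draw, so Theorem 1 with constant $C$ asserts

$$
\mathbb P\Big[\frac1m\sum_{j=1}^mY_j\le\frac C\delta\Big]\ge1-\delta.
$$

If $C<\xi_n$, fix $\delta\in(C/\xi_n,1)$. By the law of large numbers, the left side tends to $0$ as $m\to\infty$, a contradiction. $\blacksquare$
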